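# How Many Seeds Does Hindsight Save in Viral Marketing?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Long and Wong estimate the number of seeds needed to influence a whole social network by sampling the diffusion, solving each sample optimally and averaging. This average is the cost of a prophet who knows every random outcome beforehand. We ask whether an advertiser who only watches the cascades can match it. Under the Independent Cascade model we prove two bounds that do not depend on the size of the network. On every directed network, some adaptive policy pays $O(\eta^{-1}\log(1/\eta))$ times the prophet's expected cost, provided that the prophet's transmission rates are scaled by $1-\eta$, where $0<\eta\le 1/2$. On symmetric networks no such handicap is needed, and the ratio is at most an absolute constant. Equivalently, on every finite weighted graph, the expected number of clusters of bond percolation is within a constant factor of the expected number of source components of bidirected percolation. In contrast, the ratio without handicap can be polynomial on symmetric networks if only some of the users must be influenced, or under the live-edge Linear Threshold model. The case of general directed networks without handicap remains open.

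## I. INTRODUCTION

In viral marketing, an advertiser pays a few users, called *seeds*, to start word-of-mouth cascades. Long and Wong [1] introduced *J-MIN-Seed*, which asks for the fewest seeds that influence $J$ users in expectation. They named the case in which all $n$ users must be influenced *Full-Coverage*.

They treat Full-Coverage under the Independent Cascade (IC) model as follows. Once it is known which edges transmit, it is optimal to take one seed from each strongly connected component that no transmitting edge enters. Their algorithm samples the transmitting edges many times, counts these components, and reports the average.

The seeds behind this average differ from sample to sample, and they are chosen with the sample in view. No fixed seed set can replace them: if every edge may fail, then only the set of all users has expected influence $n$. An advertiser can, however, seed one user, watch the cascade, and then choose again. This raises the question of this paper. *Can such an advertiser come close to the number that the algorithm of Long and Wong reports?*

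To illustrate, let two users each influence the other with probability $1/2$. A prophet needs a second seed only if both edges fail, and so pays $1.25$ on average. An advertiser has to commit to one direction and pays $1.5$. In a large network the prophet can choose among many lucky starting points, so one might expect its advantage to grow with $n$.

Our contributions are as follows.

- Firstly, on every directed IC network, the prophet's advantage for Full-Coverage is bounded independently of $n$ once its transmission rates are lowered by any fixed percentage (Theorem 1).
- Secondly, the advantage is at most an absolute constant, with no lowering of rates, if the weights are symmetric within each strongly connected component of the network (Theorem 2). A very simple policy achieves this.
- Thirdly, for a general target $J$, we give upper bounds with and without lowered rates, together with symmetric networks that match them (Theorem 3). These bounds grow with $n$.
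- Finally, under the live-edge Linear Threshold (LT) model, the advantage for Full-Coverage is $\Omega(\sqrt n/\log n)$ on the complete graph (Theorem 4).

Section II reviews earlier work and Section III defines the problem. Section IV shows how to steer a cascade. Sections V and VI treat directed and symmetric networks, Section VII treats other targets and the LT model, and Section VIII concludes. The longer proofs are in the Appendix.

## II. RELATED WORK

Section II-A covers earlier guarantees for seeding, and Section II-B covers the techniques on which we build.

### A. Seed Minimization and Adaptivity

Kempe et al. [2] gave the live-edge descriptions of the IC and LT models. Seed minimization with a fixed seed set is studied in [1], [3], [4]. Golovin and Krause [5] and Tang et al. [6] study the adaptive problem. They measure a policy against the best adaptive policy, and their ratios grow with the target.

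Work on *adaptivity gaps* compares adaptive policies with fixed sets under a given budget. For the feedback used here, de Azevedo and Hennebelle [7] bound this gap by $O(\log n/\log\log n)$ on directed networks.

Our benchmark is stronger than both of these, since it knows the whole realization. Comparisons with such a benchmark are called *prophet inequalities* [8]. We know of no earlier one for seed minimization.

### B. Percolation and Concentration

The components counted in [1] are the *minimal clusters* of the cluster-popping algorithm for network reliability [9], [10]. That algorithm also exploits their independence on disjoint sets.

A symmetric IC network is known in probability as *bidirected percolation*. The set reached from one node has the law of a bond percolation cluster, but strongly connected components behave differently. Liu et al. [11] show that the two models have the same threshold on amenable transitive graphs, and different thresholds on some non-amenable ones. Theorem 2 compares their component counts on all finite weighted graphs.

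We borrow several ideas.

- The rule in Lemma 1 adapts the multiplicative online tampering rule of Etesami et al. [12]. Part (b) is essentially their bound, with $J$ in place of the number of coordinates.
- Lemma 2 runs a policy on an independent copy of the randomness, as is done for adaptivity gaps in [13], [14].
- Lemma 3 compares two partial derivatives as in [15], and uses a boundary estimate of the kind in [16].
- Lemma 6 is in the spirit of analyses of random edge contraction [17], [18].

## III. PROBLEM

We define the two costs in Section III-A and collect basic properties in Section III-B.

### A. Problem Definition

A network $G$ has a set $V$ of $n$ nodes. Each directed edge $uv$ is *live* independently with probability $w_{uv}=1-e^{-c_{uv}}$, and we call $c_{uv}$ its *rate*. Non-edges have rate $0$. The graph $L$ of live edges is a *sample* of $G$. Seeds influence the nodes that they reach in $L$.

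We write $tG$ for $G$ with all rates multiplied by $t$. For $t\le1$, its weights are $1-(1-w_{uv})^t\ge t\,w_{uv}$. The union of independent samples of $sG$ and $tG$ is a sample of $(s+t)G$.

A *policy* knows $G$ and picks seeds one at a time. After each cascade it sees the states of all edges whose tails are influenced. It may use private randomness, although an optimal policy needs none.

*Problem 1 (Value of Hindsight):* Let $1\le J\le n$ be an integer. Let $A_J(G)$ be the least expected number of seeds of a policy that always influences at least $J$ nodes. Let $H_J(G)$ be the expected size of a smallest set that reaches at least $J$ nodes in $L$. How large can $A_J/H_J$ be? ■

Clearly $1\le H_J\le A_J\le J$. For Full-Coverage we write $A=A_n$ and $H=H_n$.

### B. Properties

*Property 1:* $H_J(tG)$ and $A_J(tG)$ are non-increasing in $t$. Both $H_J$ and $A_J$ are continuous in the weights. ■

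*Proof.* A sample of a weaker network is obtained from a sample of a stronger one by discarding live edges at random. A policy can do this privately and then follow a policy for the weaker network. For continuity, $H_J$ is a polynomial in the weights and $A_J$ is the minimum of finitely many polynomials. ■

We may therefore assume in all proofs that the rates are finite.

A *source* of $L$ is a strongly connected component that no edge of $L$ enters. For $B\subseteq V$, let $N_B(L)$ be the number of sources disjoint from $B$, and let $N=N_\emptyset$.

*Property 2:*

(a) $N_B(L)$ is the least number of seeds that must be added to $B$ to reach $V$. Hence it is non-increasing in $L$ and does not depend on edges with head in $B$.

(b) Whether a set $X$ is a source depends only on the edges with head in $X$.

(c) Adding an edge $uv$ lowers $N$ by one if $v$ lies in a source and $u$ is reachable from a different source. Otherwise $N$ is unchanged. ■

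*Proof.* Every source must contain a seed, and every node is reachable from a source. This gives (a), which is the observation behind the algorithm of [1]. Part (b) is immediate.

For (c), the sources not containing $v$ remain sources. So $N$ drops by at most one, and only if $v$ lies in a source $X$. It drops exactly when the other sources reach $X$ in $L+uv$, that is, when they reach $u$ in $L$. ■

In particular, $H(G)=\mathbb E N$.

We use two standard facts. *Harris' inequality* [19] says that $\mathbb E[fg]\ge\mathbb Ef\,\mathbb Eg$ when $f$ and $g$ are non-decreasing functions of independent edges. Also, if $\mathbb E_t$ denotes expectation in $tG$, then differentiating edge by edge gives
$$\frac{d}{dt}\mathbb E_t f(L)=\sum_{uv}c_{uv}\,\mathbb E_t\big[f(L+uv)-f(L)\big].\tag{1}$$

## IV. STEERING A CASCADE

Suppose that a fixed seed set succeeds with a small probability $Z$. We follow its cascade one edge at a time and track the conditional probability of success. When a failed edge lowers this probability by a large factor, we seed the head of the edge. Smaller losses are left alone. They can accumulate, but a slight surplus in the rates cancels them.

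*Lemma 1 (Steering):* Let $S\subseteq V$ reach at least $J$ nodes in $(1-\eta)G$ with probability $Z>0$.

(a) If $0<\eta\le1/2$, then $A_J(G)\le|S|+\ln(1/Z)/(2\eta)$.

(b) If $\eta=0$, then $A_J(G)\le|S|+2\sqrt{J\ln(1/Z)}$. ■

The simplest way to apply Lemma 1 is to guess the prophet's seeds. A guess among $n$ nodes costs about $\ln n$ per seed, and Section VII shows that this loss is unavoidable for general $J$. The next section removes it for Full-Coverage.

## V. FULL-COVERAGE ON DIRECTED NETWORKS

Section V-A shows how to turn a policy into a much better one on a slightly stronger network. Section V-B iterates this step.

### A. Improvement Framework

We first keep only the seeding probabilities of a policy. Used without any feedback, they still reach each individual node fairly often.

*Lemma 2 (Reaching Each Node):* Let $x_v$ be the probability that an optimal deterministic Full-Coverage policy for $G$ seeds $v$, and let $0<\delta\le1$. Form $K$ from $(1+\delta)G$ by adding a node $r$ and edges $rv$ of rate $x_v$. Then each node is reachable from $r$ in $K$ with probability at least $\delta/4$. ■

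The next step is specific to Full-Coverage. It passes from reaching each node to reaching all nodes at once. Applied directly, Harris' inequality would lose one factor per node. We lose only one factor per source.

*Lemma 3 (Reaching All Nodes):* Let $0<\rho,\delta\le1$. Let $K$ be a network with a node $r$ that has no incoming edges and reaches each node with probability at least $\rho$. Let $\mu$ be the expected number of sources other than $\{r\}$. Then in $(1+\delta)K$, the node $r$ reaches all nodes with probability at least $(\rho\delta/2)^{\mu}$. ■

When $r$ reaches all nodes, only one of its edges per source is needed. So we can guess the prophet's seeds using the probabilities $x_v$ instead of guessing among all $n$ nodes. Steering then gives a new policy.

*Lemma 4 (Improvement):* Let $h\ge H(G)$, $a\ge1$ and $0<\delta\le1$. If $A(G)\le ah$, then
$$A\big((1+\delta)^3G\big)\le\frac{3h}{\delta}\ln\frac{14a}{\delta}.\qquad■$$

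### B. Theoretical Analysis

By Lemma 4, halving the ratio $a$ requires only a relative increase of $O(\ln a/a)$ in the rates. These increases are summable, so the initial ratio does not matter.

*Theorem 1:* For every IC network $G$ and every $0<\eta\le1/2$,
$$H(G)\le A(G)\le\frac{300}{\eta}\ln\frac2\eta\cdot H\big((1-\eta)G\big).\qquad■$$

Thus two runs of the sampling algorithm of [1], one on $G$ and one on $(1-\eta)G$, bound the cost of the best campaign from both sides. The policy behind Theorem 1 uses exact success probabilities, and we do not claim that it runs in polynomial time.

## VI. FULL-COVERAGE ON SYMMETRIC NETWORKS

A network is *symmetric* if $w_{uv}=w_{vu}$ for all $u,v$. Section VI-A relates such networks to bond percolation, and Section VI-B removes the handicap from Theorem 1.

### A. Relation to Bond Percolation

In bond percolation on a symmetric network $G$, each unordered pair $\{u,v\}$ is open independently with probability $w_{uv}$. Its connected components are called *clusters*. Let $k(G)$ be the expected number of clusters, and let $d(u,v)$ be the probability that $u$ and $v$ lie in different clusters.

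*Lemma 5:* Let $G$ be symmetric. The set reached from a node, and the set that reaches it, each have the law of its cluster. Every Full-Coverage policy that seeds only uninfluenced nodes has expected cost $k(G)$. ■

*Proof.* We use the standard coupling (see [11]). A search from a node tests each pair at most once, so it has the same law in both models. Reversing all edges gives the claim for the set that reaches the node. After the search, the edges among the unreached nodes are unexposed in both models. The last claim follows by induction on $n$. ■

Hence $A(G)=k(G)$, and our task is to bound the number of sources from below. The coupling does not do this, because sources depend on both directions of an edge.

We first limit how fast the number of clusters can change.

*Lemma 6 (Stability):* For symmetric $G$ and $0\le s\le1$,
$$k(sG)\le k(G)\,\big(n/k(G)\big)^{\sqrt{1-s}}.\qquad■$$

### B. Deletion and Contraction

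Theorem 1 and Lemma 6 settle the case in which $n/k(G)$ is bounded. Otherwise we shrink the network. The next two lemmas provide an edge on which this can be done at very little cost.

*Lemma 7:* If $G$ is symmetric and $\lambda=n/k(G)\ge e$, then some pair with $c_{uv}>0$ has $d(u,v)\le4\ln\lambda/\lambda$. ■

*Lemma 8:* Let $G$ be symmetric and $c_{uv}>0$. Put $c_0=\min\{c_{uv},\ln2\}$, $q=e^{-c_0}$ and $p=1-q$. Form $G_0$ by lowering $c_{uv}$ and $c_{vu}$ by $c_0$. Form $G_1$ by merging $u$ and $v$, adding the rates of parallel edges and dropping loops. Then
$$k(G)=p\,k(G_1)+q\,k(G_0),$$
$$H(G)\ge p\,H(G_1)+q\,H(G_0)-2p\,d(u,v)^2.\qquad■$$

The error is quadratic in $d(u,v)$, which makes the errors summable as the network shrinks.

Let *Sweep* be the following policy. Fix a topological order of the strongly connected components of the network $G$ itself. Always seed an arbitrary uninfluenced node in the earliest component that has one.

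*Theorem 2:* There is an absolute constant $C$ with the following property. Let $G$ be an IC network in which $w_{uv}=w_{vu}$ whenever $u$ and $v$ lie in the same strongly connected component of $G$. Then Sweep uses at most $C\,H(G)$ seeds in expectation. In particular, every symmetric network satisfies
$$H(G)\le k(G)\le C\,H(G).\qquad■$$

Our proof gives $C=2\cdot10^{14}$, and we have not tried to optimize it. The constant cannot be below $2$. On a path with all weights $p=1-q<1$, we have $k=1+(n-1)q$. An interior interval of $j$ nodes is a source with probability $q^2p^{2(j-1)}$, so $H\le2+nq/(1+p)$. Now let $n\to\infty$ and then $p\to1$.

Theorem 2 also bounds the optimum of the original, non-adaptive J-MIN-Seed problem.

*Corollary 1:* If $G$ is symmetric and $0<\epsilon<1$, then some fixed set of at most $\lceil C\,H(G)/\epsilon\rceil$ seeds has expected influence at least $(1-\epsilon)n$. ■

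*Proof.* Draw $s$ seeds independently and uniformly. By Lemma 5, the expected number of missed nodes is at most $\mathbb E\sum_X|X|e^{-s|X|/n}\le k(G)\,n/s$, where $X$ ranges over the clusters. ■

## VII. OTHER TARGETS AND THE LT MODEL

The constant bounds depend on both the target and the diffusion model. Section VII-A changes the target, and Section VII-B changes the model.

### A. General Targets (IC Model)

The algorithm *Greedy2* of [1] also solves each sample separately, so $H_J$ is its natural benchmark.

*Theorem 3:*

(a) Let $G$ be an IC network, $0\le\eta\le1/2$, $h=H_J((1-\eta)G)$ and $\ell=\ln(en/h)$. Then $A_J(G)\le3h\ell/\eta$ if $\eta>0$, and $A_J(G)\le6\sqrt{Jh\ell}$ if $\eta=0$.

(b) Let $0<\eta\le1/4$ and $J\ge2$ satisfy $\eta^2J\ge\ln J$. There is a symmetric network with $\ln n=\Theta(\eta^2J)$ such that
$$H_J(G)\le H_J\big((1-\eta)G\big)\le2\quad\text{and}\quad A_J(G)\ge\eta J.\qquad■$$

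In (b), $\eta J$ has the same order as both $\eta^{-1}\ln n$ and $\sqrt{J\ln n}$. So these networks match both bounds of (a) up to constants. For large $J$ and $\eta^2J=\ln J$, the size $n$ is polynomial in $J$, and $A_J/H_J=n^{\Omega(1)}$.

### B. Full-Coverage (LT Model)

In the live-edge form of the LT model [2], each node $v$ independently keeps at most one incoming edge, choosing $uv$ with probability $w_{uv}$. We define $A$ and $H$ from this random graph as before. The prophet thus sees live edges, rather than the thresholds sampled in [1].

*Theorem 4:* In the live-edge LT model on the complete graph with $n\ge2$ nodes and weights $1/(n-1)$, we have $H\le2\ln n$ and $A\ge\sqrt n/3$. ■

## VIII. CONCLUSION

We asked whether the Full-Coverage cost that Long and Wong compute in hindsight can be approached by a real campaign. Under the IC model it can, up to a constant factor, on symmetric networks. The same holds on all directed networks if the prophet's rates are lowered by a fixed percentage.

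We have not determined whether $A(G)=O(H(G))$ holds on all directed IC networks with no change of rates, and we conjecture that it does. The best constant in Theorem 2 and a polynomial-time version of Theorem 1 are also open.

## APPENDIX: PROOF OF LEMMAS/THEOREMS

**Proof of Lemma 1.** Put $\theta=1-\eta$ and fix $\beta>0$. The policy seeds $S$. It maintains a set $W$ of influenced nodes and a set $F$ of processed edges, starting from $W=S$ and $F=\emptyset$. Let $Z(W,F)$ be the probability that $W$ reaches at least $J$ nodes in $\theta G$ with $F$ deleted. The policy will keep this number positive.

While $|W|<J$, positivity implies that some edge $uv\notin F$ of positive rate has $u\in W$ and $v\notin W$. Take the first such edge in a fixed order, and set
$$q=e^{-c_{uv}},\qquad Z_1=Z(W+v,F+uv),\qquad Z_0=Z(W,F+uv).$$
Let $x=\ln(Z_1/Z_0)\in[0,\infty]$. Conditioning on $uv$ gives
$$Z(W,F)=Z_1\big(1-q^\theta(1-e^{-x})\big).$$

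Since $u$ is influenced, the policy knows the state of $uv$. It adds $uv$ to $F$ and acts as follows.

- If $uv$ is live, it adds $v$ to $W$.
- If $uv$ is not live and $x>\beta$, it seeds $v$ and adds $v$ to $W$. We charge for this extra seed even if $v$ was already influenced.
- Otherwise it leaves $W$ unchanged.

These choices depend only on processed edges. So, given the earlier steps, $uv$ fails with probability $q$.

Consider the potential $\Phi=\beta\cdot(\text{number of extra seeds})-\ln Z(W,F)$, and put $y=\min\{x,\beta\}$. The expected change of $\Phi$ in this step is
$$qy+\ln\big(1-q^\theta(1-e^{-x})\big)\le\Delta:=qy+\ln\big(1-q^\theta(1-e^{-y})\big).$$
The number of steps is bounded. The potential starts at $\ln(1/Z)$ and ends at $\beta$ times the number of extra seeds.

(a) Take $\beta=2\eta$. For $0<z\le\beta$ we have $z/(e^z-1)\ge1-z/2\ge\theta$. Hence $(1-e^{-z})/z^\theta$ is non-decreasing on $(0,\beta]$. This gives $1-e^{-qy}\le q^\theta(1-e^{-y})$, so $\Delta\le0$ and the bound follows.

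(b) Take $\beta\le1$ and write $p=1-q$. Since $\theta=1$,
$$\Delta=\ln\big(1+p(e^y-1)\big)-py\le p(e^y-1-y)\le p\beta^2.$$
The expected sum of the values $p$ equals the expected number of live processed edges, which is at most $J$. So the expected number of extra seeds is at most $\ln(1/Z)/\beta+\beta J$. If $0<\ln(1/Z)\le J$, choose $\beta=\sqrt{\ln(1/Z)/J}$. If $Z=1$, no extra seed is needed. If $\ln(1/Z)>J$, use $A_J\le J$. ■

**Proof of Lemma 2.** Let $L$ and $L_1$ be samples of $G$ and let $L_2$ be a sample of $\delta G$, all independent. Let $\Sigma$ be the seed set of the policy on $L$. Fix a node $z$. We first show that $\Sigma$ reaches $z$ in $L_1\cup L_2$ with probability at least $\delta/2$.

We grow two sets, both initially empty. The set $D$ holds nodes reached from $\Sigma$ in $L$, and $B$ holds nodes reached from $\Sigma$ in $L_1\cup L_2$. There are two kinds of step, each with a target node $v$.

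- An *edge step* takes an edge $uv$ with $u\in D\cap B$ whose state in $L$ is unexposed. It exposes this edge in $L$ and in $L_2$.
- If no such edge exists and $D\ne V$, a *seed step* takes $v$ to be the next seed of the policy.

Let $U=V\setminus B$ at the start of the step. We then make two updates.

1. In a seed step, or if $uv\in L$, add $v$ to $D$. Whenever a node of $U$ newly joins $D$, expose its outgoing edges in $L$ and add the heads of the live ones to $D$. Do not expose the outgoing edges of nodes of $B$ that join $D$.
2. In a seed step, or if $uv\in L_2$, and provided that $v\in U$, add to $B$ all nodes that $v$ reaches in $L_1$ within $U$.

Every node of $D$ with an unexposed outgoing edge lies in $B$. So when no edge step is available, $D$ is exactly the set influenced by the seeds chosen so far, and the policy has all its feedback. The process is therefore well defined, and it ends with $D=V$.

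At the start of a step, every edge exposed in $L$ has its tail in $D$, and every edge exposed in $L_1$ has its tail in $B$. An edge is exposed in $L_2$ only in its own step.

Condition on the past. Let $f$ be the probability that $v$ reaches $z$ in a fresh sample of $G[U]$, with $f=0$ if $v$ or $z$ is outside $U$. In an edge step, the probability that $z$ lies in $U$ and joins $D$ is at most $w_{uv}f$. The probability that $z$ joins $B$ is
$$\big(1-(1-w_{uv})^\delta\big)f\ge\delta w_{uv}f.$$
In a seed step, the first probability is at most $f$ and the second equals $f$.

Let $P$ be the probability that $z$ ends in $B$. Summing over the steps, $z$ joins $D$ while in $U$ with probability at most $P/\delta$. It joins $D$ while already in $B$ with probability at most $P$. Since it always joins $D$, we get $1\le P/\delta+P$, and so $P\ge\delta/2$.

Finally, let $R$ be the set of nodes that reach $z$ in $L_1\cup L_2$, and write $x(R)=\sum_{v\in R}x_v$. As $\Sigma$ is independent of $R$, we have $\delta/2\le\mathbb E\min\{1,x(R)\}$. The probability that $r$ reaches $z$ in $K$ is
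$$\mathbb E\big[1-e^{-x(R)}\big]\ge\tfrac12\,\mathbb E\min\{1,x(R)\}\ge\delta/4.\qquad■$$

**Proof of Lemma 3.** Write $M=N_{\{r\}}$, so that $r$ reaches all nodes exactly when $M=0$. For $t\ge1$ and $y\in[0,1]$, let $f(t,y)=\mathbb E_t\,y^M$. The expectation is taken in $tK$, and $0^0=1$.

For a nonempty set $X$ not containing $r$, let $R_X$ be the set reached from $r$ by live paths that avoid $X$. Let $b_X$ be the total rate in $K$ of the edges from $R_X$ to $X$. A path from $r$ first enters $X$ through one of these edges. Given $R_X$, each such edge $uv$ is live with probability at most $tc_{uv}$. Hence
$$t\,\mathbb E_tb_X\ge\Pr\nolimits_t[r\text{ reaches }X]\ge\rho.\tag{2}$$

If $X$ is a source, then adding any of these edges lowers $M$ by one, by Property 2(c). Different sources give different edges, and all other terms of (1) are non-negative. Moreover, $M-1=N_{X+r}$ when $X$ is a source. Therefore
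$$\partial_tf\ge(1-y)\sum_X\mathbb E_t\big[\mathbf 1\{X\text{ is a source}\}\,y^{N_{X+r}}\,b_X\big].$$

The indicator depends only on edges with head in $X$. The other two factors depend only on the remaining edges, and both are non-decreasing in them. By independence, Harris' inequality and (2),
$$\partial_tf\ge\frac{\rho(1-y)}t\sum_X\mathbb E_t\big[\mathbf 1\{X\text{ is a source}\}\,y^{N_{X+r}}\big]=\frac{\rho(1-y)}t\,\partial_yf.$$

Let $y(t)=1-(t/(1+\delta))^\rho$ for $1\le t\le1+\delta$. Then $y'=-\rho(1-y)/t$, so $f(t,y(t))$ is non-decreasing. By Jensen's inequality,
$$\Pr\nolimits_{1+\delta}[M=0]=f(1+\delta,0)\ge f(1,y(1))\ge y(1)^\mu.$$
Finally, $y(1)=1-\big(1-\frac{\delta}{1+\delta}\big)^\rho\ge\frac{\rho\delta}{1+\delta}\ge\rho\delta/2$. ■

**Proof of Lemma 4.** Take $K$ from Lemma 2, so that $\sum_vx_v=A(G)\le ah$. A source other than $\{r\}$ remains a source when $r$ is deleted. So the expected number of such sources is at most $H((1+\delta)G)\le h$. By Lemma 3, $r$ reaches all nodes in $(1+\delta)K$ with probability at least $(\delta^2/8)^h$.

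Let $L$ be the restriction to $V$ of a sample of $(1+\delta)K$. It is a sample of $(1+\delta)^2G$. By Markov's inequality, $N(L)\le2h$ with probability at least $1/2$. This event and the previous one are increasing. By Harris' inequality, both hold with probability at least $(\delta^2/8)^h/2$.

When both hold, each source of $L$ receives a live edge from $r$. Choosing one head in each source gives a set $T$ with $|T|\le2h$. This set reaches $V$ in $L$, and all edges from $r$ to $T$ are live.

Let $Z$ be the largest probability with which a fixed set of size at most $2h$ reaches $V$ in $L$. The edges $rv$ are independent of $L$ and of each other, and each is live with probability at most $2x_v$. A union bound gives
$$\frac12\Big(\frac{\delta^2}8\Big)^h\le Z\sum_{|T|\le2h}\prod_{v\in T}2x_v\le Z(2a)^{2h}\prod_v\Big(1+\frac{x_v}a\Big)\le Z(2a)^{2h}e^h.$$
Since $h\ge1$ and $64e<14^2$, we obtain $\ln(1/Z)\le2h\ln(14a/\delta)$.

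Apply Lemma 1(a) to $(1+\delta)^3G$ with $\eta=\delta/(1+\delta)\ge\delta/2$. The resulting cost is at most
$$2h+\frac{2h}\delta\ln\frac{14a}\delta\le\frac{3h}\delta\ln\frac{14a}\delta.\qquad■$$

**Proof of Theorem 1.** Let $G'=(1-\eta)G$, $h=H(G')$ and $\ell=\ln(2/\eta)$. For $i\ge0$, set
$$a_i=2^i\cdot300\,\ell/\eta,\qquad\delta_i=12\ln a_i/a_i.$$
Then $a_i>800$, so $\delta_i<1$ and $14a_i/\delta_i\le a_i^2$. For $t\ge1$ we have $H(tG')\le h$. Hence, for $i\ge1$, Lemma 4 shows that
$$A(tG')\le a_ih\quad\Longrightarrow\quad A\big((1+\delta_i)^3tG'\big)\le\frac{6h\ln a_i}{\delta_i}=a_{i-1}h.$$

The left side holds for $t=1$ once $a_i\ge n$. Descending from such an $i$, we obtain $A(tG')\le a_0h$ for some $t\ge1$ with
$$\ln t\le3\sum_{i\ge1}\delta_i=\frac{36\ln(4a_0)}{a_0}\le\eta.$$
The last step uses $\ln(4a_0)=\ln600+\ell+\ln\ell\le7\ell$, which holds because $\ell\ge\ln4$. Thus $t(1-\eta)\le1$, and Property 1 gives $A(G)\le a_0h$. ■

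**Proof of Lemma 6.** Write $k(s)=k(sG)$. Let $c(\partial X)$ be the total rate of the unordered pairs with exactly one end in $X$. Let $P_s(X)$ be the probability that $X$ is a cluster in $sG$. The undirected form of (1) gives
$$-k'(s)=\sum_{\{u,v\}}c_{uv}\Pr\nolimits_s[u,v\text{ lie in different clusters}]=\frac12\sum_XP_s(X)\,c(\partial X).\tag{3}$$

Add an independent percolation with rates $(1-s)c$. A cluster $X$ remains a cluster with probability $e^{-(1-s)c(\partial X)}$. Jensen's inequality with weights $P_s(X)/k(s)$ yields
$$k(1)\ge\sum_XP_s(X)\,e^{-(1-s)c(\partial X)}\ge k(s)\exp\big(2(1-s)k'(s)/k(s)\big).$$
So $g(s)=\ln(k(s)/k(1))$ satisfies $g+2(1-s)g'\le0$. This says that $g(s)/\sqrt{1-s}$ is non-increasing on $[0,1)$. Its value at $0$ is $\ln(n/k(G))$, which proves the lemma. ■

**Proof of Lemma 7.** Write $k=k(G)$, and let $c^*$ be the total rate of all unordered pairs. Counting isolated nodes and using Jensen's inequality gives $k\ge ne^{-2c^*/n}$. Hence $c^*\ge(n/2)\ln\lambda$.

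By (3), $-k'(s)$ is non-increasing, so $k(s)$ is convex. Lemma 6 with $1-s=1/\ln^2\lambda$ then gives
$$\sum_{\{u,v\}}c_{uv}\,d(u,v)=-k'(1)\le\frac{k(s)-k(1)}{1-s}\le(e-1)\,k\ln^2\lambda.$$
Dividing by $c^*$, the rate-weighted average of $d(u,v)$ is at most $4\ln\lambda/\lambda$. ■

**Proof of Lemma 8.** Bond percolation on $G$ is bond percolation on $G_0$ with one extra bond $\{u,v\}$, open with probability $p$. This proves the identity for $k$. It also shows that $u$ and $v$ lie in different clusters of $G_0$ with probability $d(u,v)/q$.

A directed sample of $G$ is a sample $L$ of $G_0$ to which $uv$ and $vu$ are added independently, each with probability $p$. Let $N_{00},N_{10},N_{01},N_{11}$ count the sources of $L$, $L+uv$, $L+vu$ and $L+uv+vu$. Then $H(G_0)=\mathbb EN_{00}$ and $H(G_1)=\mathbb EN_{11}$. Expanding $H(G)$ gives
$$pH(G_1)+qH(G_0)-H(G)=pq\,\mathbb E\big[N_{00}-N_{10}-N_{01}+N_{11}\big].$$

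By monotonicity, the expression in brackets is at most $\min\{N_{00}-N_{10},\,N_{00}-N_{01}\}$. By Property 2(c), this minimum is at most $1$, and it is $0$ unless $u$ and $v$ lie in different sources of $L$.

By Property 2(b), the probability of that event is
$$\sum_{X\ni u,\ Y\ni v,\ X\cap Y=\emptyset}\Pr[X\text{ is a source}]\,\Pr[Y\text{ is a source}].$$
This is at most $\Pr[v\text{ does not reach }u]\cdot\Pr[u\text{ does not reach }v]$, which equals $(d(u,v)/q)^2$ by Lemma 5. Since $q\ge1/2$, the total error is at most $2p\,d(u,v)^2$. ■

**Proof of Theorem 2.** The proof has three parts: a weak bound for symmetric networks, an induction that makes it linear, and the extension to several components.

Firstly, let $G$ be symmetric, and put $k=k(G)$ and $\gamma=1/8000$. Apply Theorem 1 to $G^+=\frac98G$ with $\eta=1/9$. By Lemma 5, this gives $\gamma\,k(G^+)\le H(G)$. Lemma 6 for $G^+$ with $s=8/9$ gives $k\le k(G^+)^{2/3}n^{1/3}$. Together,
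$$H(G)\ge\gamma\,k^{3/2}n^{-1/2}.\tag{4}$$

Secondly, let $\lambda_0=10^{20}$ and $\alpha=\gamma/(2\sqrt{\lambda_0})$. Note that $\gamma\sqrt\lambda\ge384\ln^2\lambda$ for all $\lambda\ge\lambda_0$. We claim that every symmetric network satisfies
$$H(G)\ge\alpha k+\frac\gamma2\,k^{3/2}n^{-1/2}.\tag{5}$$
We use induction on $n$ and, for fixed $n$, on $\sum_{\{u,v\}}\lceil c_{uv}/\ln2\rceil$.

Let $\lambda=n/k$. If $\lambda\le\lambda_0$, then (5) follows from (4). This includes all networks without edges.

Otherwise, take the pair from Lemma 7 and form $G_0$ and $G_1$ as in Lemma 8. The induction hypothesis applies to both. Write $k_i=k(G_i)$, so that $pk_1+qk_0=k$. Then
$$H(G)\ge\alpha k+\frac\gamma2\Big(\frac{p\,k_1^{3/2}}{\sqrt{n-1}}+\frac{q\,k_0^{3/2}}{\sqrt n}\Big)-\frac{32\,p\ln^2\lambda}{\lambda^2}.$$

We now use three estimates.

- By convexity, $pk_1^{3/2}+qk_0^{3/2}\ge k^{3/2}$.
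- We have $(n-1)^{-1/2}\ge n^{-1/2}+n^{-3/2}/2$.
- Since $k_1\ge\max\{1,k-1\}$, we have $k_1\ge k/2$.

Hence $H(G)$ exceeds the right side of (5) by at least
$$p\Big(\frac{\gamma}{12\,\lambda^{3/2}}-\frac{32\ln^2\lambda}{\lambda^2}\Big)\ge0.$$
This proves (5). In particular, $k(G)\le C\,H(G)$ with $C=2\cdot10^{14}\ge1/\alpha$.

Thirdly, let $G$ be as in the theorem, and let $Q$ be one of its strongly connected components. Let $h_Q$ be the expected number of sources of $L$ inside $Q$, so that $H(G)=\sum_Qh_Q$. Form a symmetric network $Q^*$ from $G[Q]$ by adding a node $r$. Join it to each $v\in Q$ in both directions, with rate $\sum_{u\notin Q}c_{uv}$.

Sweep places no seed in $Q$ until all earlier components are influenced. At that moment, the uninfluenced part of $Q$ has the law of the set that $r$ does not reach in $Q^*$, and its internal edges are unexposed. By Lemma 5, Sweep places $k(Q^*)-1$ seeds in $Q$ in expectation.

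Glue $m$ copies of $Q^*$ at $r$. The resulting symmetric network has $1+m(k(Q^*)-1)$ clusters in expectation. A source not containing $r$ lies in a single copy, so the expected number of sources is at most $1+mh_Q$. Applying the second part and letting $m\to\infty$ gives $k(Q^*)-1\le Ch_Q$. Summing over $Q$ completes the proof. ■

**Proof of Theorem 3.** (a) Let $s=\min\{\lfloor2h\rfloor,n\}$, so that $h\le s\le2h$. By Markov's inequality, with probability at least $1/2$ some set of $s$ nodes reaches $J$ nodes in $(1-\eta)G$. Hence some fixed set of $s$ nodes does so with probability $Z\ge1/\big(2\binom ns\big)$. This gives
$$\ln(1/Z)\le\ln2+s\ln(en/s)\le3h\ell.$$
For $\eta>0$, Lemma 1(a) gives $A_J\le2h+3h\ell/(2\eta)\le3h\ell/\eta$. For $\eta=0$, Lemma 1(b) and $h\le J$ give $A_J\le2h+2\sqrt{3Jh\ell}\le6\sqrt{Jh\ell}$.

(b) Put $m=2J^2$ and $\zeta=e^{-4\eta^2J}/(6J^{3/2})$. Let $G$ consist of $\lceil J/\zeta\rceil$ disjoint complete graphs on $m$ nodes, with all rates $(1-\eta)/m$. Then $\ln n=4\eta^2J+O(\ln J)=\Theta(\eta^2J)$.

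Whatever the history, counting paths shows that a new seed influences at most $\sum_{i\ge0}(1-\eta)^i=1/\eta$ new nodes in expectation. Summing over the seeds gives $A_J(G)\ge\eta J$.

In $(1-\eta)G$ the rates are $a/m$, where $a=(1-\eta)^2\in[1-2\eta,1]$. By Cayley's formula, the cluster of a given node is a tree on $J$ nodes with probability at least
$$\binom{m-1}{J-1}J^{J-2}\big(e^{a/m}-1\big)^{J-1}e^{-aJ}\ge\frac{J^{J-1}}{2\,J!}\,a^Je^{-aJ}\ge\frac{(ae^{1-a})^J}{2e\,J^{3/2}}\ge\zeta.$$
Here we used $(1-J/m)^{J-1}\ge1/2$, then $J!\le eJ^{J+1/2}e^{-J}$, and then $\ln a+1-a\ge-(1-a)^2$ for $a\in[1/2,1]$.

The complete graphs are independent. By Lemma 5, one seed therefore suffices in hindsight except with probability at most $e^{-J}$. Hence $H_J((1-\eta)G)\le1+Je^{-J}\le2$. ■

**Proof of Theorem 4.** Each node chooses a parent uniformly among the other nodes, and the sources are the cycles of this random map. The expected number of cycles of length $j\ge2$ is
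$$\frac{n(n-1)\cdots(n-j+1)}{j\,(n-1)^j}\le\frac2j.$$
Summing over $j$ gives $H\le2\ln n$.

Given any feedback, the uninfluenced nodes choose their parents independently and uniformly among the other uninfluenced nodes. By symmetry and induction, all policies that seed only uninfluenced nodes therefore have the same cost, which is $A$.

One such policy scans the nodes in a uniformly random order. Let $R_v$ be the set of nodes that reach $v$. The policy seeds $v$ exactly when $v$ comes first in $R_v$. By Jensen's inequality,
$$A=\sum_v\mathbb E\frac1{|R_v|}\ge\frac n{\mathbb E|R_v|}.$$
Following parents from $v$ gives $\Pr[|R_v|>j]\le e^{-j(j-1)/(2n)}$. Hence $\mathbb E|R_v|\le2+\sqrt{\pi n/2}\le3\sqrt n$, and so $A\ge\sqrt n/3$. ■
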